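# Certifiably Robust Feature Purification without Exact Optimization: Sharp Thresholds for Approximate and Least-Squares Solvers

Claude

*Autonomous unpublished manuscript*

## Abstract

In collaborative inference, a Fusion Center predicts from features sent by several agents, up to $q$ of which may be compromised. CoPur (Liu et al., 2022) recovers the true features under a nonlinear range space condition, but its guarantee needs the global optimum of a nonconvex $\ell_{2,1}$ problem. We replace that optimum by a weighted solver that is only within a factor $L$ of optimal, and determine how much redundancy this requires.

Let $\mu_r$ be the largest share of the $r$-th power of the block norms that $q$ agents can hold in a difference of manifold points. With an $\ell_{2,1}$ solver, $\lceil 2Lq\rceil$ calls suffice if $2L\mu_1<1$. The case $L=1$ of our theorem is CoPur's main theorem. With a least-squares solver, we obtain global linear convergence if $\mu_2<\frac12(1-\sqrt{1-1/L})$, at a rate independent of the dimension and the number of agents. Exact least squares therefore reaches the information-theoretic threshold $1/2$ on every nonconvex feature set. Both results are stable under reconstruction error. Both thresholds are sharp: above them, no algorithm succeeds with a subexponential number of calls.

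## 1 Introduction

Many prediction tasks rely on several devices that see different aspects of one event. A vehicle, for example, may combine embeddings from cameras, radar and microphones at a Fusion Center (FC). At test time some devices may fall silent, and others may report values chosen by an attacker. The FC must then use the redundancy among the devices to repair what it receives.

Liu et al. (2022) model this redundancy by the range of a trained decoder. Their method, CoPur, minimizes the sum of the block norms of the residual over that range. Their main theorem (Theorem 4 there) bounds the recovery error however large the corruptions are, provided that no $q$ agents hold half of the mass of a difference of decoder outputs.

That theorem concerns a global minimizer, and it is fragile. Suppose $m$ agents all hold the scalar $0$, the manifold is $\{(t,\dots,t)\}$, and one agent reports $H>0$. The point $t=(L-1)H/m$ is within a factor $L$ of optimal. So for every $L>1$, the attacker can make the error of an $L$-approximate solution arbitrarily large. A single least-squares fit, or manifold projection, fails in the same way even when it is exact.

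This raises two questions: *Can the FC purify features using only such solvers? If so, exactly how much redundancy does it need?*

**Technical Contributions**: We answer both questions, with no convexity, smoothness or randomness assumption on the decoder.

- We extend CoPur's exact and stable recovery theorems from $L=1$ to every $L\ge1$. If the leverage constant of Liu et al. is $c>1/2$, any approximation factor below $1/(2(1-c))$ suffices.
- We give a purification method that uses only weighted least-squares fits. With exact fits it tolerates any fraction of compromised agents below $1/2$ when the redundancy is evenly spread. The earlier least-squares guarantees for general nonconvex sets that we know of use unweighted projections and require a fraction below $1/18$ (Section 4).
- We prove matching lower bounds for both kinds of solver and every $L$.

## 2 Feature purification with approximate solvers

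This section fixes the setting and the attack, and then gives two procedures.

### 2.1 Collaborative inference and system setting

The true feature vector $l^*=[l^*_1;\dots;l^*_M]$ has one block per agent. We write $\|\cdot\|$ for the Euclidean norm. Let $X$ be the range of the decoder $\mathcal D$; it may be any set. The reconstruction $l^\circ=\mathcal D(\mathcal E(l^*))\in X$ satisfies $\sum_{i=1}^M\|l^\circ_i-l^*_i\|\le\delta$.

Let $\Omega$ be the set of agents that report. For $r\in\{1,2\}$ and $w\in[0,1]^\Omega$, put
$$|v|_{r,w}=\Big(\sum_{i\in\Omega}w_i\|v_i\|^r\Big)^{1/r},$$
and write $|v|_r$ when all weights are $1$. The vector $v_T$ keeps the blocks in $T$ and is zero elsewhere.

**Definition 1. (Solver)** Let $L\ge1$. An *$(r,L)$-solver* takes weights $w$ and a target $y$, and returns some $x\in X$ with
$$|x-y|_{r,w}\le L^{1/r}\big(|l^*-y|_{r,w}+\delta\big).\tag{1}$$

Any routine that minimizes $|x-y|^r_{r,w}$ over $X$ within a factor $L$ satisfies (1), by comparison with $l^\circ$. One may also minimize $|l-y|^r_{r,w}$ within a factor $L$ subject to $\sum_i\|[\mathcal D(\mathcal E(l))-l]_i\|\le\delta$, and return $\mathcal D(\mathcal E(l))$. This satisfies (1) because $l^*$ is feasible. Thus CoPur is one call to a $(1,1)$-solver with $w=1$ and $y$ equal to the received vector.

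### 2.2 Threat model

We treat the combined attack, which is threat model C of Liu et al. Agents outside $\Omega$ send nothing. An unknown set $S\subseteq\Omega$ with $|S|\le q$ sends arbitrary blocks $h_i$, where $1\le q\le|\Omega|$. Agents in $G=\Omega\setminus S$ send $h_i=l_i^*$. The solver's answers may also be adversarial, subject to (1).

We measure redundancy by
$$\mu_r=\sup\Big\{\frac{|v_T|_r^r}{|v|_r^r}:\ v\in X-l^\circ,\ v_\Omega\ne0,\ T\subseteq\Omega,\ |T|\le q\Big\}.$$
The thresholds will be
$$\mu_1^*(L)=\frac1{2L},\qquad \mu_2^*(L)=\frac{1-\sqrt{1-1/L}}2 .$$

### 2.3 Inference procedures

**Algorithm 1 (for a $(1,L)$-solver).** Start with $c_i=1$ for all $i\in\Omega$. Repeat at most $\lceil2Lq\rceil$ times:

1. Call the solver with weights $c$ and target $h$. Let $x$ be the answer and $e=x-h$.
2. If $c_ie_i=0$ for all $i$, stop. Otherwise set $c_i\leftarrow c_i\big(1-\|e_i\|/\max_{j:c_j>0}\|e_j\|\big)$.

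Output the answer $\hat x$ with the smallest $|x-h|_1$.

The least-squares procedure changes the targets as well as the weights. For each agent it keeps a suspicion level $p_i$, and a guess $z_i$ of what $l_i^*-h_i$ would be if that agent were compromised. A suspected agent gets less weight, and its target is moved *away* from the guess $h_i+z_i$.

The inputs are $q$, a bound $R\ge|l^*|_2$, an accuracy $\varepsilon\in(0,R)$, and numbers $\mu\ge0$, $\gamma>0$ with $\mu+2\gamma\le\mu_2^*(L)$. Set
$$\nu=\mu+\gamma,\quad \kappa=1-2\nu,\quad \omega=\frac\gamma4,\quad \rho^2=\frac{32}{\gamma^3},\quad \Lambda=\frac{20\rho^2}{\gamma^4},\quad K=\frac\Lambda\omega,\quad \eta=\frac{\gamma^2}{208K\Lambda},$$
and $N=\lfloor128/(\eta\gamma^3)\rfloor+1=O(\gamma^{-20})$.

**Algorithm 2 (for a $(2,L)$-solver).** Start from $x^0=0$ and $B=R$, and run $\lceil\log_2(R/\varepsilon)\rceil$ stages. In each stage, choose units in which $B^2=q$, set $\xi_i=0$ and $z_i=x^0_i-h_i$, and repeat $N$ times:

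1. *Retire* each agent with $\|z_i\|>\rho$ by setting $\xi_i=\nu+1/\omega$.
2. Put
$$p_i=\min(\xi_i,\nu),\qquad c_i=1-\omega(\xi_i-\nu)_+,\qquad u_i=-\frac{p_iz_i}{1-2p_i}.$$
3. Call the solver with $w_i=c_i(1-2p_i)$ and $y_i=h_i+u_i$. Let $x$ be the answer and $e=x-h$.
4. Compute
$$g_i=\|e_i\|^2-2(1-\nu)\langle e_i,z_i\rangle+\tfrac\kappa2\|z_i\|^2,\qquad d_i=(\kappa+p_i)z_i-2(1-\nu)e_i.$$
Let $\hat g_i=g_i$ if $\|e_i\|^2\le K$, and $\hat g_i=0$ otherwise.
5. Set $\xi_i\leftarrow(\xi_i-\eta c_i\hat g_i)_+$ and $z_i\leftarrow z_i-\eta c_id_i$.

At the end of the stage, replace $x^0$ by the answer with the smallest trimmed residual $\min_{|T|\le q}|(x-h)_{\Omega\setminus T}|_2$, and halve $B$. The output $\hat x$ is the last $x^0$. Apart from the solver, each round takes time linear in the dimension.

## 3 Theoretical analysis

We begin with $\delta=0$, then allow reconstruction error, and finally show that the thresholds are optimal. All proofs are in Section A.

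### 3.1 Noiseless case

**Theorem 1. (Exact feature recovery with an approximate solver)** Let $\delta=0$. Suppose that for every nonzero $v\in X-l^*$ and every $T\subseteq\Omega$ with $|T|\le q$,
$$\sum_{i\in\Omega\setminus T}\|v_i\|>(2L-1)\sum_{i\in T}\|v_i\|.$$
Then Algorithm 1, run with any $(1,L)$-solver, outputs $l^*$.

**Theorem 2. (Feature recovery with least squares)** Let $\delta=0$, $\mu_2\le\mu$ and $\mu+2\gamma\le\mu_2^*(L)$. Then Algorithm 2, run with any $(2,L)$-solver, makes $O(\gamma^{-20})\lceil\log_2(R/\varepsilon)\rceil$ calls and outputs $\hat x\in X$ with $|\hat x-l^*|_2\le\varepsilon$.

**Remark 1.** Suppose all agents hold the same feature and a tenth of them are compromised. Then $\mu_1=\mu_2=0.1$. Theorem 1 permits every $L<5$, and Theorem 2 permits every $L<25/9$. More generally, a linear last layer with block-wise incomplete leverage constant $c$ gives $\mu_1\le1-c$. In neither theorem does the number of calls depend on the size of the corruptions.

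### 3.2 Noisy case

**Theorem 3. (Stable feature recovery with an approximate solver)** Run Algorithm 1 with any $(1,L)$-solver.

(a) Suppose that for every $v\in X-l^\circ$ with $\|v\|>\Delta$, and every $T\subseteq\Omega$ with $|T|\le q$,
$$\sum_{i\in\Omega\setminus T}\|v_i\|-(2L-1)\sum_{i\in T}\|v_i\|>2(2L-1)\delta.\tag{2}$$
Then one of the answers, $x^\sharp$, satisfies $\|x^\sharp-l^\circ\|\le\Delta$. If $L=1$, the first answer and the output both satisfy this bound. If $L>1$, the output satisfies either this bound or $|\hat x-l^\circ|_1<\frac L{L-1}|x^\sharp-l^\circ|_1$.

(b) If $\mu_1<\mu_1^*(L)$, then
$$|\hat x-l^\circ|_1\le\frac{4L\delta}{(1-2L\mu_1)(1-2\mu_1)}.$$

**Remark 2.** At $L=1$, inequality (2) and the bound on the first answer are the hypothesis and conclusion of CoPur's Theorem 4, with the same constants.

**Theorem 4. (Stable feature recovery with least squares)** Let $\mu+2\gamma\le\mu_2^*(L)$ and $\zeta\ge0$. Suppose that
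$$|v_T|_2\le\sqrt\mu\,|v|_2+\zeta\qquad\text{for all }v\in X-l^\circ,\ T\subseteq\Omega,\ |T|\le q.\tag{3}$$
If $\varepsilon\ge400\gamma^{-4}(\zeta+2\delta)$, then Algorithm 2, run with any $(2,L)$-solver, makes $N\lceil\log_2(R/\varepsilon)\rceil$ calls and outputs $\hat x\in X$ with $|\hat x-l^*|_2\le\varepsilon$.

The proof compares each answer only with $l^*$, never with points between the two. This is why $X$ need not be convex. Individual answers need not improve. Instead, every inaccurate answer lowers a potential that measures how far the state $(\xi,z)$ is from the true attack.

**Remark 3.** Theorem 4 controls the observed blocks. The missing blocks follow from a condition like the one Liu et al. use for missing features. If $|v|_2>\varepsilon+\delta$ for all $v\in X-l^\circ$ with $\|v\|>\Delta$, then $\|\hat x-l^\circ\|\le\Delta$. A classifier certified at $\hat x$ with radius $\Delta$ then makes the same prediction as at $l^\circ$.

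### 3.3 Optimality of the thresholds

At $L=1$ both thresholds equal $1/2$, and no method can reach that value. Let $X=\{0,v\}$, where $v$ has $2q$ unit blocks and is zero elsewhere. Then $\mu_1=\mu_2=1/2$, and a vector $h$ that keeps $q$ of those blocks is consistent with both points. For $L>1$ the obstacle is the number of calls.

**Theorem 5. (Exponentially many calls above the thresholds)** Consider either of the following cases.

(a) $r\in\{1,2\}$, $L>1$, $\mu>\mu_r^*(L)$, and $j=r$.

(b) $r=2$, $L=1$, $\mu>0$, and $j=1$.

There is $c>0$ such that, for all large $M$, there are $q$ and a distribution over instances with $\delta=0$ and $\Omega=\{1,\dots,M\}$ having these properties:

- $X$ is compact, and every block of $l^*$ has norm at most $1$.
- $|v_T|_j^j\le\mu|v|_j^j$ for all $v\in X-X$ and $|T|\le q$.
- The solver minimizes $|x-y|_{r,w}^r$ over $X$ within a factor $L$.
- Every randomized algorithm that sees $h$, and accesses $X$ only through at most $e^{cM}$ solver calls, has $|\hat x-l^*|_1\ge cM$ with probability at least $1-e^{-cM}$.

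**Remark 4.** Comparing each block norm with the $q$-th largest one shows that $\mu_1\le\mu_2$. So least squares asks for more redundancy than CoPur does. Case (b) shows that this is unavoidable: no constant bound on $\mu_1$ suffices, even with exact least-squares fits.

## 4 Related work and discussion

**Recovery from corrupted sensors.** Range space conditions for linear models appear in Kekatos & Giannakis (2011) and Fawzi et al. (2014), following Candès & Tao (2005). For nonlinear maps with scalar measurements, Xu et al. (2011) and Yi et al. (2018) give necessary and sufficient conditions for the global $\ell_0$ and $\ell_1$ minimizers to be correct. Liu et al. (2022), the closest work to ours, treat blocks, missing agents and reconstruction error. These general conditions concern exact minimizers of a robust loss. Dhasade et al. (2026) study robust aggregation of predictions, which is a different inference problem.

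**Iterated projection vs. Algorithm 2.** Hegde & Baraniuk (2012) separate points on two arbitrary manifolds whose secants have incoherence below $1/11$. Here that means any $2q$ blocks hold less than $1/121$ of the energy of a secant, which forces $q/|\Omega|<1/242$. General projected-gradient analyses ask for a restricted condition number below $2$ (Golbabaee & Davies, 2018; Shah & Hegde, 2018). Applied to the product of $X$ and the block-sparse vectors, they relax $1/121$ to $1/9$, which still forces $q/|\Omega|<1/18$. Joundi et al. (2025) handle outliers with learned projections when the outlier support is known. These methods need only unweighted projections. Algorithm 2 uses weights, and with them attains the optimal threshold for every $L$.

**Reweighted least squares.** Global convergence is known for linear models (Bhatia et al., 2015; Mukhoty et al., 2019; Peng et al., 2022) and for subspace recovery (Lerman et al., 2025). Peng et al. need only an $\ell_1$ range space property with constant below $3/4$. Theorem 5(b) shows that this guarantee has no black-box extension to nonconvex sets.

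**Origin of the techniques.** The update in Algorithm 1, and the practice of charging removed honest weight to removed corrupted weight, come from filtering in robust statistics (Diakonikolas et al., 2016, 2019; Steinhardt et al., 2018). Our potential argument follows the analysis of online gradient descent (Zinkevich, 2003). Shifted targets resemble the method of multipliers (Hestenes, 1969), and trimmed residuals are due to Rousseeuw (1984). The lower bounds are in the black-box tradition of Nemirovski & Yudin (1983). The main new ingredient is the coupling of weights and shifts, which yields the one-block inequality of Lemma 2.

## 5 Conclusions

We determined the redundancy needed to purify features with an $L$-approximate $\ell_{2,1}$ or least-squares solver. The upper bounds hold for every decoder and contain CoPur's main theorem.

Three limitations remain. The results assume a solver satisfying (1), and we do not claim that gradient descent provides one for a given network. The lower bounds do not cover algorithms that inspect the network's weights. Finally, the powers of $\gamma$ are not optimized, and we report no experiments.

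# Supplemental Material

## A Proofs

Sums run over $\Omega$ unless stated otherwise. Let $s_i=\mathbb 1\{i\in S\}$. For $f\in[0,\infty)^\Omega$, let $\mathrm{top}(f)$ be the sum of its $q$ largest entries.

### A.1 Redundancy after reweighting

**Lemma 1.** Let $\nu\in(0,1)$, $s'\in\{0,1\}^\Omega$, $c\in[0,1]^\Omega$ and $b\ge1$. Suppose
$$\sum s'_i+\sum(1-c_i)(\nu-s'_i)\le bq.\tag{4}$$
Then every $f\ge0$ satisfies $\sum c_i(\nu-s'_i)f_i\ge\nu\sum f_i-b\,\mathrm{top}(f)$.

*Proof.* Put $t_i=c_is'_i+(1-c_i)\nu\in[0,1]$. The left side of (4) equals $\sum t_i$. Hence $t/b$ has entries in $[0,1]$ with sum at most $q$, so $\sum t_if_i\le b\,\mathrm{top}(f)$. Finally, $c_i(\nu-s'_i)=\nu-t_i$. ∎

### A.2 Proof of Theorems 1 and 3

Let $k=2L-1$ and $\nu=1/(2L)$. Call $x\in X$ *far* if $v=x-l^\circ$ satisfies (2) for every $T\subseteq\Omega$ with $|T|\le q$. Equivalently,
$$|v|_1-2L\,\mathrm{top}(\|v_i\|)>2k\delta.\tag{5}$$

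**Some answer is not far.** Let $\Phi=\sum(1-c_i)(\nu-s_i)$, which starts at $0$. Consider a round that begins with $\Phi\le0$ and returns a far $x$. For $U\in\{S,G\}$, put
$$E_U=\sum_{i\in U}c_i\|e_i\|,\qquad V_U=\sum_{i\in U}c_i\|v_i\|,\qquad \delta_U=\sum_{i\in U}\|l^\circ_i-l^*_i\|.$$
Lemma 1 with $b=1$, multiplied by $2L$, and (5) give
$$V_G-kV_S>2k\delta.\tag{6}$$
By (1) and the triangle inequality,
$$E_G+E_S\le L\Big(\sum_{i\in S}c_i\|l_i^*-h_i\|+\delta\Big)\le L(E_S+V_S+\delta_S+\delta).$$

Suppose $kE_S\le E_G$. Then $E_G-(L-1)E_S\ge LE_G/k$, so $E_G\le k(V_S+\delta_S+\delta)$. Since $V_G\le E_G+\delta_G$ and $\delta_S+\delta_G\le\delta$, we get $V_G-kV_S\le2k\delta$. This contradicts (6).

Therefore $kE_S>E_G$, and the stopping test fails. The update sets at least one more weight to zero, and changes $\Phi$ by
$$\frac{\nu(E_G-kE_S)}{\max_{j:c_j>0}\|e_j\|}<0.$$
If the first $n\ge1$ answers are all far, induction gives $\Phi<0$ after $n$ updates. Then
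$$\nu n\le\nu\sum(1-c_i)<\sum_{i\in S}(1-c_i)\le q,$$
so $n<2Lq$. Hence one of the first $\lceil2Lq\rceil$ answers, $x^\sharp$, is not far.

**The output.** For any $x\in X$ and $v=x-l^\circ$, the triangle inequality in each block gives
$$|v|_1-2\,\mathrm{top}(\|v_i\|)-\delta\ \le\ |x-h|_1-|l^*-h|_1\ \le\ |v|_1+\delta.\tag{7}$$
Write $\hat v=\hat x-l^\circ$ and $v^\sharp=x^\sharp-l^\circ$. Since $|\hat x-h|_1\le|x^\sharp-h|_1$,
$$|\hat v|_1-2\,\mathrm{top}(\|\hat v_i\|)\le|v^\sharp|_1+2\delta.\tag{8}$$

Under the hypothesis of (a), every point that is not far lies within $\Delta$ of $l^\circ$. If $L=1$, the first answer and the output both have $|x-h|_1\le|l^*-h|_1+\delta$, so by (7) neither is far. If $L>1$ and $\hat x$ is far, then (5) and $k\ge L$ give $2\,\mathrm{top}(\|\hat v_i\|)<|\hat v|_1/L-2\delta$. Now (8) yields $(1-1/L)|\hat v|_1<|v^\sharp|_1$. This proves (a).

For (b), the failure of (5) at $x^\sharp$ gives $|v^\sharp|_1\le2k\delta/(1-2L\mu_1)$. The left side of (8) is at least $(1-2\mu_1)|\hat v|_1$. Since $2k+2=4L$, the bound follows.

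Theorem 1 is part (a) with $\delta=\Delta=0$. ∎

### A.3 A one-block inequality

The parameters of Algorithm 2 satisfy $\gamma\le1/4$, $\gamma\le\nu\le1/2-\gamma$ and $4L\nu(1-\nu)\le1$. With $\lambda=2\nu(1-\nu)$, it follows that
$$\kappa\ge2\gamma,\qquad \lambda L\le\tfrac12,\qquad L\le\tfrac1{2\gamma}.$$

Fix one block and drop its index. Thus $0\le p\le\nu$ and $u=-pz/(1-2p)$, and $g,d$ are as in step 4. For $t\in\{0,1\}$ and a vector $a$, define
$$F(t,a)=\lambda(1-2p)\|e-u\|^2-\tfrac12(1-2p)\|a-u\|^2+(t-\nu)\|e-a\|^2 .$$

**Lemma 2.**

(i) $F(0,0)\ge-pg$ and $F(1,z)\ge(1-p)g$.

(ii) $F(1,a)\ge F(1,z)+\langle d,a-z\rangle$ for every $a$.

(iii) If $\|z\|\le\rho$ and $\|e\|^2>K$, then $F(1,0)\ge0$ and $F(1,z)\ge0$.

*Proof.* Expanding, and using $1-2\lambda=\kappa^2$,
$$\begin{aligned}F(t,a)={}&\lambda(1-2p)\|e\|^2+2\lambda p\langle e,z\rangle-\frac{\kappa^2p^2\|z\|^2}{2(1-2p)}\\&-\tfrac12(1-2p)\|a\|^2-p\langle a,z\rangle+(t-\nu)\|e-a\|^2.\end{aligned}$$
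This gives $F(1,z)-F(0,0)=g$ and
$$F(0,0)+pg=\kappa\Big[(\nu+p\kappa)\|e\|^2-2p(1-\nu)\langle e,z\rangle+\frac p2\Big(1-\frac{\kappa p}{1-2p}\Big)\|z\|^2\Big].$$
Because $p\le\nu$, we have $\nu+p\kappa\ge2p(1-\nu)$ and $1-\kappa p/(1-2p)\ge1-p\ge1-\nu$. Hence
$$F(0,0)+pg\ \ge\ 2\kappa p(1-\nu)\|e-z/2\|^2\ \ge\ 0,$$
which proves (i).

The function $F(1,\cdot)$ is quadratic with leading coefficient $\kappa/2+p>0$, and its gradient at $z$ is $d$. This proves (ii).

For (iii), let $a\in\{0,z\}$. Then $\|a-u\|\le\rho/(1-2p)$ and $\|e-a\|\ge\sqrt K-\rho\ge\sqrt K/2$. So $F(1,a)\ge K/8-\rho^2/(4\gamma)\ge0$. ∎

### A.4 Proof of Theorems 2 and 4

Put $\sigma=\zeta+2\delta$. It suffices to prove the following claim about one stage.

> If $|x^0-l^*|_2\le B$ and $\sigma\le\gamma^4B/400$, the stage returns a point $x$ with $|x-l^*|_2\le B/2$.

Every stage that is run has $B>\varepsilon$, so Theorem 4 follows by induction. Theorem 2 is the case $\zeta=\delta=0$.

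Conditions (1) and (3) are unchanged when the features, $\delta$ and $\zeta$ are rescaled together. So assume $B^2=q$. Put $a_i=l_i^*-h_i$, which vanishes on $G$. For an answer $x$, write $v=x-l^*$, so that $v_i=e_i-a_i$.

Call an answer *inaccurate* if $|v|_2^2\ge\gamma q/2$. Condition (3) gives $|v_T|_2\le\sqrt\mu|v|_2+\sigma$. For an inaccurate answer $\sigma\le\gamma|v|_2/12$, and therefore
$$\mathrm{top}(\|v_i\|^2)\le(\sqrt\mu+\gamma/12)^2|v|_2^2\le(\mu+\gamma/4)|v|_2^2.\tag{9}$$

**Step 1: the potential.** Let $A$ be the set of agents not yet retired, and let $\bar\xi=\nu+1/\omega$. A retired agent has $c_i=0$, so its state never changes again.

We always have $|g_i|\le2(\|e_i\|^2+\|z_i\|^2)$, and hence $|\hat g_i|\le4K$ on $A$. Also $c_i\le\omega(\bar\xi-\xi_i)$ and $4\eta K\le1$. Thus $\xi_i$ stays in $[0,\bar\xi]$, and all weights lie in $[0,1]$.

For $t\in\{0,1\}$ and $\xi\in\mathbb R$, let $\psi_t(\xi)=\int_0^\xi(\min(\tau,\nu)-t)\,d\tau$. Its derivative is $1$-Lipschitz, and
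$$\psi_{s_i}(\xi_i)=\tfrac12p_i^2-s_ip_i+(1-c_i)(\nu-s_i)/\omega.\tag{10}$$
Put $\beta=\gamma^2/4$, so that $\beta\rho^2/2=1/\omega$. Define
$$\Psi=\sum_{i\in\Omega}\psi_{s_i}(\xi_i)+\frac12\sum_{i\in A\cap S}\|z_i-a_i\|^2+\frac\beta2\sum_{i\in A\cap G}\|z_i\|^2 .$$
Initially $\Psi\le\frac12|x^0-l^*|_2^2\le q/2$. Since $\psi_0\ge0$ and $\psi_1(\xi_i)\ge-\bar\xi$, at all times
$$\Psi\ge\sum\psi_{s_i}(\xi_i)\ge-q\bar\xi\ge q/2-2q/\omega.\tag{11}$$

Retirement does not increase $\Psi$. For $i\in S$ this holds because $\psi_1$ is decreasing. For $i\in G$, the first sum grows by at most $\psi_0(\bar\xi)\le1/\omega$, while the last term falls by more than $\beta\rho^2/2=1/\omega$.

In Steps 2–4 we consider a round in which $\Psi\le q/2$ after retirement and the answer is inaccurate. We show that $\Psi$ falls by at least $\eta\gamma^2q/16$.

**Step 2: bounds on the state and the answer.** From (10) and $\sum s_ip_i\le q/2$,
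$$\sum(1-c_i)(\nu-s_i)\le\omega q .$$
Let $s'$ be obtained from $s$ by changing at most $\omega q$ zeros to ones. Each change raises the left side of (4) by $c_i\le1$, so (4) holds with $b=1+2\omega$. Since $(1+2\omega)(\mu+\gamma/4)\le\mu+\gamma/2$, Lemma 1 and (9) give
$$\sum c_i(\nu-s'_i)\|v_i\|^2\ge\tfrac\gamma2|v|_2^2.\tag{12}$$

By (11), the last two terms of $\Psi$ total at most $2q/\omega$. Thus $\sum_{A\cap S}\|z_i-a_i\|^2$ and $\sum_{A\cap G}\|z_i\|^2$ are each at most $2\rho^2q$. Moreover $\|z_i\|\le\rho$ on $A$, and $|S|\le q$. Consequently
$$\sum_A\|z_i\|^2\le3\rho^2q,\qquad\sum_A\|a_i\|^2\le6\rho^2q.$$
Using $w_i\|u_i\|^2\le\|z_i\|^2/(8\gamma)$, we obtain
$$|a-u|_{2,w}^2\le12\rho^2q+\frac{3\rho^2q}{4\gamma}\le D^2,\qquad\text{where }D^2:=\frac{4\rho^2q}\gamma=\frac{128q}{\gamma^4}.$$

The solver guarantee reads
$$|e-u|_{2,w}\le\sqrt L\,\big(|a-u|_{2,w}+\delta\big).\tag{13}$$
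As $\delta\le D$, it gives $|v|^2_{2,w}\le9LD^2\le18\rho^2q/\gamma^2$. Inequality (12) with $s'=s$ gives $\gamma|v|_2^2\le\sum c_i\|v_i\|^2$. Since $w_i\ge2\gamma c_i$, we conclude that $|v|_2^2\le9\rho^2q/\gamma^4$. Finally $e_i=v_i+a_i$, so
$$\sum_A\|e_i\|^2\le\Lambda q,\qquad\sum_A\|z_i\|^2\le\Lambda q.\tag{14}$$

**Step 3: the update points toward the true attack.** Let $H=\{i\in A:\|e_i\|^2>K\}$. By (14), $|H|\le\omega q$. Let $s'$ be the indicator of $S\cup H$, so that (12) applies.

Square (13) and use $\lambda L\le1/2$ and $\delta\le\gamma^4\sqrt q/400$. This gives
$$\lambda|e-u|_{2,w}^2-\tfrac12|a-u|_{2,w}^2\le2\delta D\le\gamma^2q/16.$$
Combining with (12), and writing $F_i$ for the function $F$ of block $i$,
$$\sum_Ac_iF_i(s'_i,a_i)\le\gamma^2q/16-\tfrac\gamma2|v|_2^2 .$$

On the other hand, every $i\in A$ satisfies
$$F_i(s'_i,a_i)\ge(s_i-p_i)\hat g_i+s_i\langle d_i,a_i-z_i\rangle .$$
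For $i\notin H$ this follows from Lemma 2(i) and (ii). For $i\in H$, where $\hat g_i=0$, it follows from (iii) and (ii). Therefore
$$\sum_Ac_i\big[(p_i-s_i)\hat g_i+s_i\langle d_i,z_i-a_i\rangle\big]\ge\tfrac\gamma2|v|_2^2-\gamma^2q/16.\tag{15}$$

**Step 4: the potential falls.** Taking the positive part in step 5 of the algorithm cannot increase $\psi_t$, because $\psi_t(\xi)\ge0=\psi_t(0)$ for $\xi<0$. By smoothness of $\psi_t$ and expansion of the squares, the change in $\Psi$ is at most
$$-\eta\sum_Ac_i\big[(p_i-s_i)\hat g_i+s_i\langle d_i,z_i-a_i\rangle\big]-\eta\beta\sum_{A\cap G}c_i\langle d_i,z_i\rangle+\frac{\eta^2}2\sum_A\big(\hat g_i^2+\|d_i\|^2\big).$$

On $G$ we have $e_i=v_i$, so
$$-\langle d_i,z_i\rangle\le-\kappa\|z_i\|^2+2\|v_i\|\|z_i\|\le\|v_i\|^2/(2\gamma).$$
The middle term is therefore at most $\eta\gamma|v|_2^2/8$.

By (14), $\sum_A\hat g_i^2\le4K\cdot4\Lambda q$. Since $\|d_i\|\le\|z_i\|+2\|e_i\|$, also $\sum_A\|d_i\|^2\le10\Lambda q$. The last term is therefore at most $13\eta^2K\Lambda q=\eta\gamma^2q/16$.

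With (15) and $|v|_2^2\ge\gamma q/2$, the total change is at most
$$-\eta\big(\tfrac{3\gamma}8|v|_2^2-\tfrac{\gamma^2q}8\big)\le-\eta\gamma^2q/16 .$$

**Step 5: selection.** Suppose all $N$ answers were inaccurate. By induction $\Psi$ would stay at most $q/2$, and would fall in total by at least $N\eta\gamma^2q/16>2q/\omega$. This contradicts (11).

So some answer has $|v|_2^2<\gamma q/2$. Taking $T=S$ shows that its squared trimmed residual is below $\gamma q/2$. The same bound then holds for the selected answer, with some trimming set $T$.

Now let $v$ be the error of the selected answer. If that answer is not inaccurate, then $|v|_2^2<q/8$. Otherwise, applying (9) to both $S$ and $T$ gives
$$\gamma q/2>|v_{\Omega\setminus(S\cup T)}|_2^2\ge(1-2\mu-\gamma/2)|v|_2^2\ge3\gamma|v|_2^2 .$$
In both cases $|v|_2^2\le q/4=(B/2)^2$. This proves the claim. ∎

### A.5 Proof of Theorem 5

We build a set of decoys, independent of $l^*$, that can answer any fixed query with overwhelming probability. All constants depend only on $r$, $L$ and $\mu$.

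**Decoys.** Each block lies in $\mathbb R\times\mathbb R^{2M}$. Fix small constants $\sigma,\theta\in(0,1)$, and let $n=\lceil\theta M\rceil\le2\theta M$. Consider triples $(d,J,\epsilon)$ such that
$$J\subseteq\Omega,\quad|J|=n,\qquad d\in[-1,1]^M,\quad|d_i|\le\sqrt\theta\ \text{ for }i\notin J,\qquad\epsilon=\pm1.$$
Put $\phi=(d,\mathbb 1_J)/\sqrt{3n}$, so that $1/3\le\|\phi\|^2\le1$. The decoy of this triple has blocks
$$x_i=\big(d_i,\ \epsilon\sigma\phi\,\mathbb 1\{i\notin J\}\big).$$
Let $X_0$ be the compact set of all decoys.

**Differences of decoys are evenly spread.** Call $v$ *$\vartheta$-flat* if $v=f+f'$, where all blocks of $f$ have the same norm and $\|f'\|\le\vartheta\|f\|$. Then $|f'|_j\le\vartheta|f|_j$ for $j=1,2$. For $\vartheta<1$ and $|T|\le\alpha M$, it follows that
$$|v_T|_j\le\frac{\alpha^{1/j}+\vartheta}{1-\vartheta}\,|v|_j.\tag{16}$$

Take two decoys and let $t=\|\epsilon\phi-\epsilon'\phi'\|$. We have $\|\phi-\phi'\|\le3t$. This is clear for equal signs. For opposite signs it holds because $t^2\ge\|\mathbb 1_J+\mathbb 1_{J'}\|^2/(3n)\ge2/3$.

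Write their difference as $f+f'$, with $f_i=(0,\sigma(\epsilon\phi-\epsilon'\phi'))$ for every $i$. Then $\|f\|^2=M\sigma^2t^2$, and
$$\|f'\|^2\le\|d-d'\|^2+|J\triangle J'|+nt^2=3n\|\phi-\phi'\|^2+nt^2\le28nt^2 .$$
So every difference of decoys is $(8\sqrt\theta/\sigma)$-flat.

**Instances.** Let $l_i^*=(\chi_i,0)$ with independent $\chi_i$. Put $X=X_0\cup\{l^*\}$ and $q=\lfloor\alpha M\rfloor$.

*Case (a).* Choose $\mu_r^*(L)<\pi<\alpha<\min(\mu,1/2)$. Let $h_i=(1,0)$. Let $\chi_i=-1$ with probability $\pi$, and $\chi_i=1$ otherwise. Put $k_1=2\pi$ and $k_2=4\pi(1-\pi)$, so that $Lk_r>1$.

For a decoy $x$, the vector $l^*-x$ is $\sqrt{4\theta+\sigma^2}$-flat, with $f=l^*$. Choose $\sigma$ small, and then $\theta$ small, so that $(1+\sigma)^2<Lk_r$ and (16) gives the required bound on all of $X-X$.

*Case (b).* Let $\pi=\alpha/2$, $\sigma^2=\pi/4$ and $h=0$. Let $\chi_i=\pm1$ with probability $\pi/2$ each, and $\chi_i=0$ otherwise.

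For a decoy $x$, every block of $l^*-x$ has norm at most $3$, and $M-n$ of them have norm at least $\sigma/\sqrt3$. For $\theta\le1/4$, any $q$ blocks therefore hold an $O(\sqrt\alpha)$ share of $|l^*-x|_1$. Choose $\alpha$ small, and then $\theta\le\pi/4$ small. Together with (16), this gives the required bound on all of $X-X$.

**The solver.** For each query $(w,y)$, fix a minimizer $x_0(w,y)$ of the loss $|x-y|^r_{r,w}$ over $X_0$. The solver returns it if its loss is at most $L$ times the loss of $l^*$. Otherwise the solver returns $l^*$. Either answer is within a factor $L$ of the minimum over $X$.

**A fixed query rarely reveals $l^*$.** Fix $(w,y)$, and let $\tau_i$ be the first coordinate of $y_i$. Put $m_i=\max(1,\|y_i\|)$ and
$$b_i=w_im_i^r\ \text{ in case (a)},\qquad b_i=w_i\max(1,|\tau_i|)\ \text{ in case (b)}.$$
Let $J$ index the $n$ largest $b_i$. On $J$, let $d_i$ be the point of $[-1,1]$ nearest to $\tau_i$. Off $J$, let $d_i=0$ in case (a), and $d_i=\sqrt\theta\,\mathrm{sign}(\tau_i)$ in case (b). Let $x^\pm$ be the decoys of $(d,J,\pm1)$. Define the independent random variables
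$$Y_i=w_i\Big(L\|l^*_i-y_i\|^r-\tfrac12\|x_i^+-y_i\|^r-\tfrac12\|x_i^--y_i\|^r\Big).$$
If $\sum Y_i\ge0$, the solver returns $x_0(w,y)$. We claim that there are constants $0<c_0\le1\le C_0$ with
$$\begin{aligned}&|Y_i|\le C_0b_i\ \text{ and }\ \mathbb EY_i\ge c_0b_i&&(i\notin J),\\&Y_i\ge0\ \text{ and }\ \Pr(Y_i\ge c_0b_i)\ge c_0&&(i\in J).\end{aligned}\tag{17}$$

*Case (a).* The triangle inequality gives $\|y_i-h_i\|+\|y_i+h_i\|\ge2m_i$, so $\mathbb E\|l_i^*-y_i\|\ge k_1m_i$. Completing the square gives
$$\mathbb E\|l_i^*-y_i\|^2\ge\|y_i\|^2-2(1-2\pi)\|y_i\|+1\ge k_2m_i^2 .$$
Off $J$ we have $\|x^\pm_i-y_i\|\le(1+\sigma)m_i$ and $\|l_i^*-y_i\|\le2m_i$. Since $(1+\sigma)^2<Lk_r$, the first line of (17) follows.

On $J$ we have $\|x_i^\pm-y_i\|\le\|l_i^*-y_i\|$, so $Y_i\ge(L-1)w_i\|l_i^*-y_i\|^r$. One of the two values of $l_i^*$ is at distance at least $m_i$ from $y_i$. Hence $Y_i\ge(L-1)b_i$ with probability at least $\pi$.

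*Case (b).* Averaging over the sign cancels the cross term in the second component, so
$$Y_i=w_i\big((\chi_i-\tau_i)^2-(d_i-\tau_i)^2-\sigma^2\|\phi\|^2\mathbb 1\{i\notin J\}\big).$$
Off $J$, this gives $|Y_i|\le w_i(2+4|\tau_i|)$ and $\mathbb EY_i\ge w_i(\pi/2+2\sqrt\theta|\tau_i|)$.

On $J$, the choice of $d_i$ gives $Y_i\ge0$. With probability at least $\pi/2$ we have $|\chi_i-\tau_i|=1+|\tau_i|$, and then $Y_i\ge b_i$. This proves (17).

Let $b=\min_{i\in J}b_i$. If $b=0$, then $\sum Y_i\ge0$ surely. Otherwise replace $Y_i$ by $\min(Y_i,c_0b)$ on $J$, which can only lower the sum. Put $W=nb+\sum_{i\notin J}b_i$. The new sum has mean at least $c_0^2W$. The squared lengths of the ranges of its terms total at most $4C_0^2bW$. Hoeffding's inequality gives
$$\Pr\Big(\sum Y_i<0\Big)\le\exp\Big(-\frac{c_0^4W}{2C_0^2b}\Big)\le\exp\Big(-\frac{c_0^4\theta M}{2C_0^2}\Big).$$

**Conclusion.** Fix the algorithm's random seed, and run it against the answers $x_0(w,y)$. This determines at most $e^{cM}$ queries and an output $\hat x$, all independent of $\chi$. For small $c$, a union bound shows that the true run coincides with this one except with exponentially small probability.

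For each $i$, independently, $\|\hat x_i-l_i^*\|\ge1$ with probability at least $\pi/2$. This is because $l_i^*$ takes each of the values $(\pm1,0)$ with at least that probability. So $|\hat x-l^*|_1\ge\pi M/4$ except with exponentially small probability.

Finally, $\pi<\alpha$, so the event that $l^*$ differs from $h$ in at most $q$ blocks fails with exponentially small probability. Condition on this event, average over the seed, and decrease $c$ if necessary. ∎
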